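# Sampling numbers of interpolation spaces of reproducing kernel Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a reproducing kernel Hilbert space on a probability space. If $[\mathrm L^2,H]_{\theta,r}$ embeds into $\mathrm L^\infty$, its elements have point values, and we ask how well $n$ such values determine them. With $n$ Fourier coefficients, the $\mathrm L^2$-error is $O(n^{-1/2})$ for every fine index $r$. We show that with $n$ point values the worst-case order is exactly $n^{-1/\max\{2,r\}}$. For $r<2$ this extends the sampling theorem of Dolbeault, Krieg and Ullrich to spaces whose widths are not square-summable. For $r>2$ we characterise the eigenvalue sequences that permit the polynomial loss. An application to Tikhonov regularisation is included.

## 1 Introduction

Kernel methods are often applied to functions that lie outside the reproducing kernel Hilbert space (RKHS) $H$ they work with. The regularity of such functions is measured by the real interpolation spaces $[\mathrm L^2(\nu),H]_{\theta,r}$. Bitzer and Steinwart [2] described these spaces spectrally for all fine indexes $1\le r\le\infty$. They also characterised the embedding
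$$[\mathrm L^2(\nu),H]_{\theta,r}\hookrightarrow \mathrm L^\infty(\nu) \tag{1}$$
and showed that it turns the interpolation space into a Banach space of functions. For $r=1$, condition (1) is the inequality $\|f\|_\infty\le C\|f\|_H^\theta\|f\|_2^{1-\theta}$ used in [11].

Once point values exist, it is natural to ask how much information they carry. For a probability measure $\nu$, the embedding (1) implies that $n$ Fourier coefficients determine each element of the unit ball up to an $\mathrm L^2$-error $O(n^{-1/2})$. This is the borderline at which the general theory of sampling recovery, surveyed in [9], ceases to apply. The closest results are the following.

- Building on [8], Dolbeault, Krieg and Ullrich [6] obtained the sharp bound for RKHSs with finite trace, and a constructive version is given in [5]. For general classes with widths of order $n^{-1/2}\log^{-\beta}n$, they obtain a rate if $\beta>1$ and show that there is none otherwise [6, Corollary 4].
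- Temlyakov [12] bounds the sampling error by Kolmogorov widths in the uniform norm. These need not tend to zero, since (1) need not be compact.

Both obstacles are pointed out in [4], where limiting Besov spaces on the cube are treated with the Faber basis. A general kernel offers no local tool of this kind. We therefore consider three questions.

- Does (1) alone guarantee a rate of recovery from point values?
- How does the best such rate depend on the fine index?
- For which eigenvalues do point values attain the order $n^{-1/2}$?

The answer to the first two is the rate $n^{-1/\max\{2,r\}}$, with no logarithmic factor. Thus the fine index, which in the Besov scale affects only logarithms, determines the polynomial order. One continuous kernel exhibits all these exponents at once. For $r>2$ the third question has a dichotomy as its answer: for each eigenvalue sequence the worst exponent is either $1/2$ or $1/r$, and the summability condition of [2, Remark 3.6] decides between them.

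Our upper bound uses the barrier method of Batson, Spielman and Srivastava [1], with separate families for the lower and upper barriers as in [3, 5], and a sampling density modelled on [8]. The new ingredient is a potential that controls infinitely many eigenvalue blocks simultaneously, even if their total trace is infinite. The exponent $1/r$ is familiar from Maurey's empirical method [10], and classes with slowly decaying sampling numbers were constructed in [7] and [6, Examples 29 and 30]. Our lower bounds realise this exponent within interpolation spaces that satisfy (1) and have a prescribed spectrum.

Section 2 fixes the notation and Section 3 states the results. Section 4 treats Tikhonov regularisation with random points. The proofs are in Section 5, and two appendices hold auxiliary facts.

## 2 Preliminaries

Throughout, $0<\theta<1$, $1\le r\le\infty$, $\frac1r+\frac1{r'}=1$, $\frac1\infty:=0$, and
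$$\bar r:=\max\{2,r\}.$$
We write $\|\cdot\|_2$ for the norm of $\mathrm L^2(\nu)$, $|\cdot|$ for the Euclidean norm, and $\preceq$ for the order of symmetric matrices. Constants $C_\theta$ depend only on $\theta$ and may change from line to line.

### 2.1 Power spaces

**Assumption H.** $H$ is the RKHS of a measurable kernel $k$ on a measure space $(X,\mathcal A,\nu)$, and the natural map $H\to\mathrm L^2(\nu)$ is compact and has infinite rank.

Let $\mu_1\ge\mu_2\ge\dots>0$ be the non-zero eigenvalues of the integral operator of $k$. As in [2], we choose eigenfunctions $e_i\in H$ such that $(e_i)$ is orthonormal in $\mathrm L^2(\nu)$ and $(\sqrt{\mu_i}e_i)$ is orthonormal in $H$. The sets $M_j:=\{i:2^j<\mu_i\le2^{j+1}\}$, $j\in\mathbb Z$, are called *blocks*, and
$$\|b\|_{(\mu,\theta,r)}:=\Big\|\Big(\Big(\sum_{i\in M_j}b_i^2\mu_i^{-\theta}\Big)^{1/2}\Big)_{j\in\mathbb Z}\Big\|_{\ell^r}.$$
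By [2, Theorem 3.1], the space $[\mathrm L^2(\nu),H]_{\theta,r}$ consists of the series $\sum_ib_ie_i$ with $\|b\|_{(\mu,\theta,r)}<\infty$, and this expression is an equivalent norm. We always use this norm.

### 2.2 Point evaluations

For $m\ge0$ and $x\in X$, put
$$\kappa_m(x):=\big\|(\mu_i^\theta e_i(x)\mathbf 1_{i>m})_i\big\|_{(\mu,\theta,r')}=\Big\|\Big(\Big(\sum_{i\in M_j,\,i>m}\mu_i^\theta e_i(x)^2\Big)^{1/2}\Big)_{j}\Big\|_{\ell^{r'}}.$$
Hölder's inequality gives $\sum_i|b_ie_i(x)|\le\kappa_0(x)\|b\|_{(\mu,\theta,r)}$. Testing with finitely supported rational $b$ shows that $\operatorname{ess\,sup}\kappa_0$ is the norm of the embedding (1); compare [2, Theorem 3.4].

**Assumption E.** Assumption H holds, $\kappa_0$ is finite everywhere, and $\|\kappa_0\|_2<\infty$.

**Assumption E+.** Assumption H holds, $\nu$ is a probability measure, $H\to\mathrm L^2(\nu)$ is injective, and $\kappa:=\sup_{x}\kappa_0(x)<\infty$.

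For a continuous kernel and a probability measure of full support satisfying Assumption H, Assumption E+ is just (1). Under Assumption E, the pointwise sums $f=\sum_ib_ie_i$ form a Banach space of functions $H_\nu^{(\theta,r)}$ with norm $\|f\|_{\theta,r}:=\|b\|_{(\mu,\theta,r)}$. We write
$$H_m:=\operatorname{span}\{e_1,\dots,e_m\},\qquad P_mf:=\sum_{i\le m}b_ie_i,\qquad Q_mf:=f-P_mf.$$

**Remark 2.1.** We use only pointwise convergence of these series. The uniform convergence stated in [2, Theorem 3.3(i)] can fail for $r=\infty$. For example, $X=\mathbb N$, $\nu(\{i\})=2^{-i}$, $e_i=2^{i/2}\mathbf 1_{\{i\}}$ and $\mu_i=2^{-i/\theta}$ give $H_\nu^{(\theta,\infty)}=\ell^\infty$.

### 2.3 Sampling numbers

The $n$-th sampling number of $H_\nu^{(\theta,r)}$ is
$$g_n:=\inf_{x_1,\dots,x_n\in X}\ \inf_{\varphi:\mathbb R^n\to\mathrm L^2(\nu)}\ \sup_{\|f\|_{\theta,r}\le1}\|f-\varphi(f(x_1),\dots,f(x_n))\|_2 .$$
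Now let $\nu$ be a probability measure. For a signed measure $W=\sum_{p\le n}\omega_p\delta_{x_p}$, put
$$\operatorname{err}(W):=\sup_{\|f\|_{\theta,r}\le1}\Big|\int f\,\mathrm d(\nu-W)\Big|=\Big\|\Big(\mu_i^\theta\int e_i\,\mathrm d(\nu-W)\Big)_i\Big\|_{(\mu,\theta,r')},\tag{2}$$
and let $\iota_n$ be the infimum over all such $W$. For fixed points, the Hahn–Banach theorem shows that the infimum over the weights equals the supremum of $\int f\,\mathrm d\nu$ over those $f$ in the unit ball that vanish at the points. Such an $f$ produces the same data as $-f$. Hence $\iota_n\le g_n$.

## 3 Results

The upper bound requires only square integrability of $\kappa_0$, and it is attained by a linear method.

**Theorem 3.1.** *Let Assumption E hold, and let $m\ge1$ and $n\ge2m$. There are points $x_1,\dots,x_n\in X$ and weights $\omega_1,\dots,\omega_n>0$ such that*
$$\Pi f:=\operatorname*{argmin}_{h\in H_m}\sum_{p=1}^n\omega_p(f(x_p)-h(x_p))^2$$
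*satisfies, for all $f\in H_\nu^{(\theta,r)}$,*
$$\|f-\Pi f\|_2\le\Big(C_\theta\,\mu_{m+1}^{\theta/2}+14\,n^{-1/\bar r}\|\kappa_m\|_2\Big)\|Q_mf\|_{\theta,r}.\tag{3}$$
*Consequently, for all $n\geq 1$,*
$$g_n\le C_\theta\,n^{-1/\bar r}\,\|\kappa_{\lfloor n/4\rfloor}\|_2,\tag{4}$$
*and $g_n=o(n^{-1/\bar r})$ if $r>1$.*

For $r=2$ we have $\|\kappa_m\|_2^2=\sum_{i>m}\mu_i^\theta$, and (4) is the bound of [6] up to constants. The next theorem shows that neither the exponent nor the $o$-statement can be improved, even for integration. By the *Cantor space* we mean $\{-1,1\}^{\mathbb N}$ with its uniform product measure.

**Theorem 3.2.** *Fix $0<\theta<1$.*

1. *There is a continuous kernel on the Cantor space such that, for every $1\le r\le\infty$, Assumption E+ holds with $\kappa\le5$ and*
$$g_n\ge\iota_n\ge\tfrac18\,n^{-1/\bar r}(1+7\log n)^{-2}\qquad(n\ge1).$$
2. *Fix $r$ and numbers $\varepsilon_n\in[0,1]$, where $\varepsilon_n\to0$ is required if $r>1$. There is a continuous kernel on the Cantor space such that Assumption E+ holds with $\kappa\le3$ and*
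$$g_n\ge\iota_n\ge\tfrac1{32}\,\varepsilon_n\,n^{-1/\bar r}\qquad(n\ge1).$$

In particular, for $r=\infty$ the sampling numbers tend to zero, but they may do so arbitrarily slowly. Together, the two theorems give the exact worst-case order.

**Corollary 3.3.** *For all $n\ge1$ and $1\le r\le\infty$,*
$$\frac1{96}\,n^{-1/\max\{2,r\}}\le\sup\frac{\iota_n}\kappa\le\sup\frac{g_n}\kappa\le C_\theta\,n^{-1/\max\{2,r\}},$$
*where the suprema run over all $(X,\nu,H)$ satisfying Assumption E+. In contrast, each of these satisfies $\|f-P_nf\|_2\le C_\theta\,\kappa\,n^{-1/2}\|f\|_{\theta,r}$.*

It remains to determine which spectra permit the loss for $r>2$. In this range, Assumption E forces $\sum_i\mu_i^\theta\le\|\kappa_0\|_2^2<\infty$, so the following theorem covers all possible eigenvalue sequences.

**Theorem 3.4.** *Let $2<r\le\infty$, and let $\mu_1\ge\mu_2\ge\dots>0$ satisfy $\sum_i\mu_i^\theta<\infty$. Consider the condition*
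$$\sum_{j\in\mathbb Z}\Big(\sum_{i\in M_j}\mu_i^\theta\Big)^{r'/2}<\infty.\tag{5}$$

1. *If (5) holds, then $g_n=o(n^{-1/2})$ for every RKHS that has these eigenvalues and satisfies Assumption E.*
2. *If (5) fails, then for every null sequence $(\varepsilon_n)\subset[0,1]$ there is a continuous kernel on the Cantor space that has exactly these non-zero eigenvalues, satisfies Assumption E+, and has*
$$g_n\ge\iota_n\ge\tfrac1{64}\min\{1,\mu_1^{\theta/2}\}\,\varepsilon_n\,n^{-1/r}\qquad(n\ge1).$$

The first part is a short consequence of [6]. The new assertion is that (5) is also necessary.

**Remark 3.5.** Let $\mu_i^\theta=i^{-1}\log^{-\beta}(i+1)$ with $\beta>1$. The inner sum in (5) has order $|j|^{-\beta}$ as $j\to-\infty$, so (5) means $\beta r'>2$. For $\beta=3/2$, every kernel as in Assumption E therefore has $g_n=o(n^{-1/2})$ as long as $r<4$. At $r=4$ the worst exponent jumps to $1/4$.

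**Example 3.6.** Let $(e_i)$ be the real trigonometric system on $\mathbb T^d$, enumerated in an *arbitrary* order, and let $\mu_i=i^{-1/\theta}$. By [2, Remarks 3.6 and 3.7], Assumption E+ holds for $r=1$ with $\kappa\le C_\theta$. Hence $g_n\le C_\theta n^{-1/2}$, uniformly in $d$ and in the enumeration.

This order is exact. Given $n$ points, some non-zero $f\in H_{n+1}$ vanishes at all of them, and a geometric series gives $\|f\|_{\theta,1}\le C_\theta\sqrt n\,\|f\|_2$.

If the frequencies are ordered by length, the space is $B^{d/2}_{2,1}(\mathbb T^d)$, but in general it has no local description. For every enumeration we have $\sum_i\mu_i^\theta=\infty$, so the finite-trace results of [5, 6] do not apply. The choice $\mu_i^\theta=1/(i\log(i+1))$ gives infinite-trace examples satisfying Assumption E+ for all $r<2$.

## 4 Application to statistical learning

In learning problems the points are drawn rather than chosen. Let $D=(x_1,\dots,x_n)$ be an i.i.d. sample from $\nu$, and consider Tikhonov regularisation with exact labels,
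$$f_{D,\lambda}:=\operatorname*{argmin}_{h\in H}\ \lambda\|h\|_H^2+\frac1n\sum_{p=1}^n(f(x_p)-h(x_p))^2 .$$
The fine index becomes visible when one sample has to serve all targets, as happens when the target may depend on the sample. Put $c_\theta:=2/(1-2^{-\theta})$.

**Proposition 4.1.** *Let Assumption E+ hold, let $n\ge2$, and define $\lambda$ by $\lambda^\theta=16c_\theta\kappa^2n^{-1}\log n$. There is a constant $C$, depending only on $\theta$ and $r$, with the following properties.*

1. *With probability at least $1-C/n$, all $f\in H_\nu^{(\theta,r)}$ simultaneously satisfy*
$$\|f-f_{D,\lambda}\|_2\le C\kappa\|f\|_{\theta,r}\cdot\begin{cases}\sqrt{(\log n)/n}&\text{if }r\le2,\\ n^{-1/r}&\text{if }r>2.\end{cases}$$
2. *For each fixed $f\in H_\nu^{(\theta,r)}$ and $0<\eta<1$, with probability at least $1-\eta-C/n$,*
$$\|f-f_{D,\lambda}\|_2\le C\kappa\|f\|_{\theta,r}\sqrt{(\log n)/(\eta n)}.$$

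For $r>2$, Corollary 3.3 shows that no algorithm and no choice of points improves the worst-case order in the first part. The rate in the second part does not depend on $r$, so an analysis for a fixed target cannot detect this effect.

## 5 Proofs

### 5.1 Auxiliary results on the blocks

Let Assumption E hold and put $q:=2^{-\theta/4}$. Given $m\ge0$ and $\lambda\ge\mu_{m+1}$, choose $j_0$ with $2^{j_0}<\lambda\le2^{j_0+1}$ and set
$$B_l:=\{i\in M_{j_0-l}:i>m\},\qquad l\ge0 .$$
These finite sets partition $\{i>m\}$, and empty ones will be ignored. For $i\in B_l$,
$$2^{-l-1}\lambda\le\mu_i\le2^{1-l}\lambda,\qquad\text{hence}\qquad\tfrac12q^{4l}\lambda^\theta\le\mu_i^\theta\le2q^{4l}\lambda^\theta.\tag{6}$$

**Lemma 5.1.** *In this situation the following hold.*

1. $\|Q_mf\|_2\le C_\theta\lambda^{\theta/2}\|Q_mf\|_{\theta,r}$ *for all* $f\in H_\nu^{(\theta,r)}$.
2. $\#B_l\le2q^{-4l}\lambda^{-\theta}\|\kappa_m\|_2^2$.
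3. $\sum_{i>m,\ \mu_i\ge t}e_i(x)^2\le c_\theta t^{-\theta}\kappa_m(x)^2$ *for all* $t>0$ *and* $x\in X$.
4. $(i-m)\mu_i^\theta\le c_\theta\|\kappa_m\|_2^2$ *for all* $i>m$.

*Proof.* By (6), we have $\sum_{i\in B_l}b_i^2\le2q^{4l}\lambda^\theta\|Q_mf\|_{\theta,r}^2$. Summing over $l$ gives the first part. For the second, integrate $\sum_{i\in B_l}\mu_i^\theta e_i^2\le\kappa_m^2$ and use (6). For the third, sum $\sum_{i\in M_j,\,i>m}e_i^2\le2^{-j\theta}\kappa_m^2$ over all $j$ with $2^{j+1}\ge t$. Integrating the third part with $t=\mu_i$ gives the fourth. ∎

The next lemma converts separate bounds for the blocks into a bound for their sum. It is the source of the exponent $1/\bar r$.

**Lemma 5.2.** *For $l\ge0$, let $y_l:X\to\mathbb R^{B_l}$, $\tau_l>0$ and $v_l:=y_l/(|y_l|+\tau_l)$. Suppose that $x_1,\dots,x_n\in X$ and $w_1,\dots,w_n\in(0,1]$ satisfy*
$$\sum_{p=1}^nw_pv_l(x_p)v_l(x_p)^\top\preceq tI\quad\text{for all }l,\qquad\big\|(|y_l(x_p)|)_l\big\|_{\ell^{r'}}\le K\quad\text{for all }p.$$
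*Then, for all $\xi_l\in\mathbb R^{B_l}$,*
$$\Big(\sum_pw_p\Big(\sum_l|\langle\xi_l,y_l(x_p)\rangle|\Big)^2\Big)^{1/2}\le\sqrt t\,\Big(\sum_l\tau_l+Kn^{\frac12-\frac1{\bar r}}\Big)\big\|(|\xi_l|)_l\big\|_{\ell^r}.$$

*Proof.* Put $c_{pl}:=\sqrt{w_p}\,|\langle\xi_l,v_l(x_p)\rangle|$, so that $\|c_{\cdot l}\|_{\ell^2}\le\sqrt t\,|\xi_l|$. By Hölder's inequality,
$$\sqrt{w_p}\sum_l|\langle\xi_l,y_l(x_p)\rangle|=\sum_l(\tau_l+|y_l(x_p)|)c_{pl}\le\sum_l\tau_lc_{pl}+K\|c_{p\cdot}\|_{\ell^r}.$$
Take the $\ell^2$-norm in $p$. The first term contributes at most $\sqrt t\sum_l\tau_l|\xi_l|$. For the second we use
$$\big\|(\|c_{p\cdot}\|_{\ell^r})_p\big\|_{\ell^2}\le n^{\frac12-\frac1{\bar r}}\big\|(\|c_{\cdot l}\|_{\ell^2})_l\big\|_{\ell^r}.$$
For $r\le2$ this is Minkowski's inequality. For $r>2$, replace the outer $\ell^2$-norm on the left by the $\ell^r$-norm at the cost of $n^{1/2-1/r}$, exchange the two $\ell^r$-norms, and use $\|c_{\cdot l}\|_{\ell^r}\le\|c_{\cdot l}\|_{\ell^2}$. ∎

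### 5.2 Simultaneous sparsification

The following proposition is the main step. Applying [5, Theorem 3] to the direct sum of the $v_l$ would involve the total trace $\sum_l\int|v_l|^2$, which may be infinite. Here only the operator norms of the second moments have to be summable.

**Proposition 5.3.** *Let $(\Omega,\pi)$ be a probability space, $m\ge1$ and $n\ge2m$. Let $a:\Omega\to\mathbb R^m$ and $v_l:\Omega\to\mathbb R^{d_l}$, $l\ge0$, be measurable with*
$$\int aa^\top\mathrm d\pi=I,\qquad|v_l|\le1,\qquad\int v_lv_l^\top\mathrm d\pi\preceq\frac{\eta_l}nI,\qquad\sum_l\eta_l\le1 .$$
*Then there are $x_1,\dots,x_n\in\Omega$ and $w_1,\dots,w_n\in(0,\frac12]$ such that*
$$\sum_{p=1}^nw_pa(x_p)a(x_p)^\top\succeq\frac n{48}I\qquad\text{and}\qquad\sum_{p=1}^nw_pv_l(x_p)v_l(x_p)^\top\preceq2I\quad\text{for all }l.$$

*Proof.* For $A\succ\alpha I$ and $0\preceq V\prec\beta I$, define
$$\Phi_\alpha(A):=\operatorname{tr}(A-\alpha I)^{-1},\qquad\Psi_\beta(V):=\operatorname{tr}\big[(\beta I-V)^{-1}-\beta^{-1}I\big].$$
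The subtraction of $\beta^{-1}I$ makes $\Psi_\beta$ ignore directions that have not yet been sampled. Set
$$\alpha_p:=-\frac m8+\frac p{12},\qquad\beta_p:=1+\frac pn .$$
We choose the points one at a time. Let $A$ and $V_l$ denote the two sums in the assertion, taken over the first $p$ points. We maintain
$$A\succ\alpha_pI,\quad\Phi_{\alpha_p}(A)\le8,\qquad V_l\prec\beta_pI,\quad\Psi_{\beta_p}(V_l)\le p\quad(l\ge0).\tag{7}$$
This holds for $p=0$. For $p=n$ it gives the assertion, because $\alpha_n\ge n/48$ and $\beta_n=2$. Assume now that (7) holds for some $p<n$.

*The lower barrier.* This step is that of [1]. Put $\delta:=1/12$. From $\Phi_{\alpha_p}(A)\le8$ we get $A\succeq(\alpha_p+\frac18)I\succ\alpha_{p+1}I$. Define the commuting positive definite matrices $Y:=(A-\alpha_pI)^{-1}$ and $Z:=(A-\alpha_{p+1}I)^{-1}$, and the function
$$L:=\frac{a^\top Z^2a}{\operatorname{tr}(Z-Y)}-a^\top Za .$$
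Since $Z=Y+\delta YZ$,
$$\int L\,\mathrm d\pi=\frac{\operatorname{tr}Z^2}{\delta\operatorname{tr}(YZ)}-\operatorname{tr}Z=\frac1\delta-\operatorname{tr}Y+\Big(\frac{\operatorname{tr}(YZ^2)}{\operatorname{tr}(YZ)}-\delta\operatorname{tr}(YZ)\Big).$$
The last bracket is non-negative, since $(\operatorname{tr}YZ)^2\le\operatorname{tr}Y\operatorname{tr}(YZ^2)$ and $\delta\operatorname{tr}Y\le1$. Hence $\int L\,\mathrm d\pi\ge4$. If $0<1/w\le L(x)$ and $a=a(x)$, the Sherman–Morrison formula gives
$$\Phi_{\alpha_{p+1}}(A+waa^\top)=\operatorname{tr}Z-\frac{a^\top Z^2a}{1/w+a^\top Za}\le\operatorname{tr}Y\le8.\tag{8}$$

*The upper barriers.* Write $\beta:=\beta_{p+1}$ and
$$R_l:=(\beta I-V_l)^{-1},\qquad S_l:=R_l-\beta^{-1}I\succeq0,\qquad T_l:=R_l^2-\beta^{-2}I\succeq0 .$$
Put $\Delta_l:=\Psi_{\beta_p}(V_l)-\Psi_\beta(V_l)$. For $\sigma\ge0$, the function $s\mapsto(s-\sigma)^{-1}-s^{-1}$ is convex and non-increasing on $(\sigma,\infty)$. Applying this to the eigenvalues $\sigma$ of $V_l$ yields
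$$\Delta_l\ge\tfrac1n\operatorname{tr}T_l,\qquad\operatorname{tr}S_l=\Psi_\beta(V_l)\le p\le n .$$
Therefore the non-negative function
$$U_l:=v_l^\top S_lv_l+\frac{v_l^\top T_lv_l}{1+\Delta_l}$$
satisfies $\int U_l\,\mathrm d\pi\le\frac{\eta_l}n(n+n)=2\eta_l$.

Suppose that $1/w\ge2+U_l(x)$, and write $v:=v_l(x)$ and $t:=v^\top T_lv$. Since $|v|\le1\le\beta$,
$$\frac1w-v^\top R_lv\ge1+\frac t{1+\Delta_l}>0,\qquad v^\top R_l^2v\le1+t .$$
The first inequality shows that $V_l+wvv^\top\prec\beta I$. The Sherman–Morrison formula then gives
$$\Psi_\beta(V_l+wvv^\top)=\Psi_\beta(V_l)+\frac{v^\top R_l^2v}{1/w-v^\top R_lv}\le\Psi_\beta(V_l)+1+\Delta_l\le p+1.\tag{9}$$

*The next point.* The function $U:=2+\sum_lU_l$ satisfies $\int U\,\mathrm d\pi\le4\le\int L\,\mathrm d\pi$. Hence there is a point $x_{p+1}$ with $U(x_{p+1})\le L(x_{p+1})<\infty$. With $w_{p+1}:=1/U(x_{p+1})$, the estimates (8) and (9) give (7) for $p+1$. ∎

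### 5.3 Proof of Theorem 3.1

Use the sets $B_l$ with $\lambda:=\mu_{m+1}$, and define the probability density
$$\rho:=\frac1{2m}\sum_{i\le m}e_i^2+\frac{\kappa_m^2}{2\|\kappa_m\|_2^2}.$$
On $\Omega:=\{\rho>0\}$ with $\mathrm d\pi:=\rho\,\mathrm d\nu$, put
$$a:=\rho^{-1/2}(e_i)_{i\le m},\qquad y_l:=\rho^{-1/2}(\mu_i^{\theta/2}e_i)_{i\in B_l},\qquad\tau_l^2:=\frac{2n\lambda^\theta q^{2l}}{1-q^2},\qquad v_l:=\frac{y_l}{|y_l|+\tau_l}.$$
Then $\int aa^\top\mathrm d\pi=I$ and $\|(|y_l|)_l\|_{\ell^{r'}}=\rho^{-1/2}\kappa_m\le\sqrt2\,\|\kappa_m\|_2$. Orthonormality and (6) give
$$\int v_lv_l^\top\mathrm d\pi\preceq\tau_l^{-2}\int y_ly_l^\top\mathrm d\pi\preceq\frac{(1-q^2)q^{2l}}nI .$$
So Proposition 5.3 provides points $x_p$ and numbers $w_p$. Set
$$\omega_p:=\frac{48w_p}{n\rho(x_p)},\qquad\|f\|_\omega^2:=\sum_p\omega_pf(x_p)^2 .$$
The lower bound in Proposition 5.3 says that $\|h\|_2\le\|h\|_\omega$ for $h\in H_m$.

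For $f=\sum_ib_ie_i$, let $\xi_l:=(b_i\mu_i^{-\theta/2})_{i\in B_l}$. Then $\rho^{-1/2}Q_mf=\sum_l\langle\xi_l,y_l\rangle$ and $\|(|\xi_l|)_l\|_{\ell^r}=\|Q_mf\|_{\theta,r}$. Apply Lemma 5.2 with $t=2$ and $K=\sqrt2\|\kappa_m\|_2$. As $2\sqrt{48}\le14$, we obtain
$$\|Q_mf\|_\omega\le\big(C_\theta\lambda^{\theta/2}+14n^{-1/\bar r}\|\kappa_m\|_2\big)\|Q_mf\|_{\theta,r}.$$
Since $\|\cdot\|_\omega$ is a norm on $H_m$, the map $\Pi$ is a well-defined linear projection, and it does not increase $\|\cdot\|_\omega$. Hence
$$\|f-\Pi f\|_2=\|Q_mf-\Pi Q_mf\|_2\le\|Q_mf\|_2+\|Q_mf\|_\omega .$$
Together with part 1 of Lemma 5.1, this proves (3).

For $n\ge2$, take $m=\lfloor n/2\rfloor$ and $m'=\lfloor n/4\rfloor$. Part 4 of Lemma 5.1 gives $\mu_{m+1}^\theta\le4c_\theta\|\kappa_{m'}\|_2^2/n$. Since $\kappa_m\le\kappa_{m'}$, we obtain (4). For $n=1$, use $\|f\|_2\le\|\kappa_0\|_2\|f\|_{\theta,r}$. Finally, if $r>1$, then $r'<\infty$ and $\kappa_m\to0$ pointwise. Dominated convergence gives $\|\kappa_m\|_2\to0$. ∎

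### 5.4 Quadrature on trees

The lower bounds rest on the fact that $n$ points can produce cancellation on only $O(\log n)$ levels of a tree, even with signed weights. Put $N(n):=\lfloor7\log n\rfloor$.

**Lemma 5.4.** *Let $\mathcal P_0=\{u_0\},\mathcal P_1,\dots$ be finite partitions of a set $u_0$, each refining the previous one. For $u\in\mathcal P_l$, let $\phi_u$ map $u$ into the unit sphere of a normed space and be constant on each cell of $\mathcal P_{l+1}$ in $u$. Let $W$ be a signed measure supported on at most $n$ points, and put $z_u:=\|\int_u\phi_u\,\mathrm dW\|$. Then all but at most $N(n)$ levels $l$ satisfy*
$$\|(z_u)_{u\in\mathcal P_l}\|_{\ell^{s'}}\ge\tfrac14\,n^{-1/s}\,|W(u_0)|\qquad\text{for all }1\le s\le\infty .$$

*Proof.* On each level at most $n$ of the $z_u$ are non-zero. By Hölder's inequality it suffices to treat $s'=1$. We may also assume $W(u_0)=1$.

Construct a random chain $u_0\supset u_1\supset\cdots$ with $u_l\in\mathcal P_l$ as follows. From a cell $u$ with $W(u)\neq0$, pass to its child $u'$ with probability
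$$\frac{|W(u')|}{\Sigma_u},\qquad\text{where}\quad\Sigma_u:=\sum_{u''\text{ child of }u}|W(u'')|\ge|W(u)|.$$
By induction, $\mathbb P(u_l=u)\le|W(u)|$. In particular, $u_l$ takes at most $n$ values, so its Shannon entropy is at most $\log n$.

Call $u$ *concentrated* if one of its transition probabilities is at least $3/4$. For such a cell, the triangle inequality gives
$$z_u\ge\big(\tfrac34-\tfrac14\big)\Sigma_u\ge\tfrac12\,\mathbb P(u_l=u).$$
From any other cell, the transition has entropy at least $\log\frac43$. Since $u_l$ determines its predecessors, the chain rule for entropy yields
$$\log\tfrac43\cdot\sum_{l\ge0}\mathbb P(u_l\text{ is not concentrated})\le\log n .$$
Thus at most $2\log n/\log\frac43\le7\log n$ of these probabilities exceed $\frac12$. On every other level, $\sum_{u\in\mathcal P_l}z_u\ge\frac14$. ∎

We now describe the kernels to which the lemma will be applied. Let $(X,\nu)$ be the Cantor space, with coordinate functions $\chi_1,\chi_2,\dots$. A *cylinder* $u$ of length $|u|$ is obtained by fixing the first $|u|$ coordinates, so that $\nu(u)=2^{-|u|}$. Given an integer $d_u\ge1$, we attach to $u$ the functions
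$$e_{u,a}:=\nu(u)^{-1/2}\,\mathbf 1_u\,\chi_{|u|+a},\qquad1\le a\le d_u.\tag{10}$$
The children of $u$ are its subcylinders of length $|u|+d_u$. Starting from a root cylinder $u_0$ and choosing the $d_u$ level by level, we obtain partitions $\mathcal P_l$ as in Lemma 5.4.

The functions (10) are continuous, have mean zero, and are constant on the children of $u$. It follows that, together with $\nu(u_0)^{-1/2}\mathbf 1_{u_0}$, they form an orthonormal system.

Suppose that positive numbers $\mu_i\downarrow0$ are assigned to a continuous orthonormal system $(e_i)$ in such a way that $\kappa<\infty$. Then
$$\sum_{i\in M_j}\mu_ie_i(x)^2\le2^{(j+1)(1-\theta)}\kappa^2 .$$
Hence $k(x,x'):=\sum_i\mu_ie_i(x)e_i(x')$ converges uniformly. It is a continuous kernel whose non-zero eigenvalues are the $\mu_i$, with eigenfunctions $e_i$. Since $\nu$ has full support, Assumption E+ holds. In the constructions below it therefore suffices to bound $\kappa_0$ and to estimate (2).

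### 5.5 Proofs of Theorems 3.2 and 3.4

*Proof of Theorem 3.2.* Let $\gamma_0\ge\gamma_1\ge\dots>0$ with $\gamma\in\ell^{r'}$. Take $u_0=X$ and give the constant function the eigenvalue $1$. For a cell $u$ on level $2s$ or $2s+1$, give all functions (10) the eigenvalue $\mu_u$ defined by
$$\mu_u^\theta=\gamma_s^2\,\nu(u)/d_u .$$
The integers $d_u$ are chosen level by level, independently of $r$.

- On an even level, take $d_u=2^J\nu(u)$. Here $J$ is so large that all $d_u$ are integers and the common value of the $\mu_u$ is less than half of every earlier eigenvalue.
- On an odd level, treat the cells one after another. Take $d_u$ so large that $\mu_u$ is less than half of every earlier eigenvalue.

The non-empty blocks then correspond to the constant function, to the entire even levels, and to the individual cells of the odd levels.

The vector $\phi_u:=\gamma_s^{-1}\mu_u^{\theta/2}(e_{u,a})_{a\le d_u}$ has Euclidean norm $1$ on $u$. Each point lies in exactly one cell per level, so
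$$\kappa_0(x)=\|(1,\gamma_0,\gamma_0,\gamma_1,\gamma_1,\dots)\|_{\ell^{r'}}\le1+2\|\gamma\|_{\ell^{r'}}.$$

Let $W$ be supported on at most $n$ points. If $W(X)<\frac12$, the constant function shows that $\operatorname{err}(W)\ge\frac12$. Otherwise we use the remaining terms of the $\ell^{r'}$-norm in (2). Level $2s$ contributes $\gamma_s\|(z_u)_{u\in\mathcal P_{2s}}\|_{\ell^2}$, and level $2s+1$ contributes $\gamma_s\|(z_u)_{u\in\mathcal P_{2s+1}}\|_{\ell^{r'}}$.

Keep the even levels if $r\le2$ and the odd levels if $r>2$. By Lemma 5.4, the retained contribution is at least $\frac18\gamma_sn^{-1/\bar r}$ for all but $N(n)$ values of $s$. Since $\gamma$ is non-increasing,
$$\iota_n\ge\min\Big\{\frac12,\ \frac18\,n^{-1/\bar r}\,\|(\gamma_s)_{s\ge N(n)}\|_{\ell^{r'}}\Big\}.$$
For the first part, take $\gamma_s=(s+1)^{-2}$. For the second, take $\gamma_s=1$ if $r=1$, and the sequence of Lemma A.1 if $r>1$. ∎

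*Proof of Corollary 3.3.* The upper bound is (4). For the lower bound, apply the second part of Theorem 3.2 to a null sequence whose $n$-th term is $1$. The last assertion follows from parts 1 and 4 of Lemma 5.1. ∎

*Proof of Theorem 3.4, part 1.* We use [6, Theorem 1]. It provides a universal $c\in\mathbb N$ such that every separable RKHS $\tilde H$ whose kernel is integrable on the diagonal, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, satisfies
$$g_{cn}(\tilde H)^2\le\frac1n\sum_{i>n}\lambda_i .$$
In particular, $g_n(\tilde H)=o(n^{-1/2})$.

Put $t_j:=\sum_{i\in M_j}\mu_i^\theta$, and $\tilde\mu_i:=\mu_i^\theta t_j^{r'/2-1}$ for $i\in M_j$. By (5), $\sum_i\tilde\mu_i=\sum_jt_j^{r'/2}<\infty$. Hence $\sum_i\tilde\mu_ie_i(x)^2$ is finite outside a null set. On the complement of that set, the functions $\sqrt{\tilde\mu_i}e_i$ form an orthonormal basis of an RKHS $\tilde H$ of the above kind. Since $1-\frac{r'}2=\frac{r'}2(1-\frac2r)$, Hölder's inequality gives
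$$\|f\|_{\tilde H}^2=\sum_jt_j^{1-r'/2}\sum_{i\in M_j}b_i^2\mu_i^{-\theta}\le\Big(\sum_jt_j^{r'/2}\Big)^{1-2/r}\|f\|_{\theta,r}^2 .$$
Thus $g_n=o(n^{-1/2})$. ∎

*Proof of Theorem 3.4, part 2.* The blocks are now prescribed, so we assign a finite group of blocks to each cell. Put
$$t_j:=\sum_{i\in M_j,\,i>1}\mu_i^\theta,\qquad T:=\sum_jt_j .$$
Then $T<\infty$ and $\sum_jt_j^{r'/2}=\infty$. Let $\gamma$ be given by Lemma A.1. Take the root $u_0:=\{\chi_1=1\}$ and $e_1:=\sqrt2\,\mathbf 1_{u_0}$.

*The tree.* Treat the cells level by level, one after another. For $u\in\mathcal P_l$, choose a finite set $G_u$ of previously unused $j$, with $t_j>0$ and $1\notin M_j$, such that
$$\gamma_l\le\Gamma_u:=\nu(u)^{-1/2}\Big(\sum_{j\in G_u}t_j^{r'/2}\Big)^{1/r'}\le2\gamma_l .$$
This is possible because only finitely many $j$ have been used, and the series $\sum_jt_j^{r'/2}$ diverges while its terms tend to zero. Let $I_u:=\bigcup_{j\in G_u}M_j$ and $d_u:=\#I_u$, and use the functions (10) as $(e_i)_{i\in I_u}$.

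Equip $\mathbb R^{I_u}$ with the $\ell^{r'}$-sum of the Euclidean norms on the $\mathbb R^{M_j}$, $j\in G_u$. Then $\phi_u:=\Gamma_u^{-1}(\mu_i^{\theta/2}e_i)_{i\in I_u}$ has norm $1$ on $u$.

*The unused blocks.* For those $j$ with $t_j>0$ that belong to no $G_u$, choose pairwise disjoint cylinders $Z_j\subset X\setminus u_0$ with
$$\frac{t_j}{4T}<\nu(Z_j)\le\frac{t_j}{2T}.$$
Their measures are powers of two with sum at most $\frac12$, so they can be placed in order of decreasing size. For $i\in M_j\setminus\{1\}$, use the functions (10) with $Z_j$ in place of $u$.

Every $\mu_i$ now has an eigenfunction, and the system is orthonormal. Moreover,
$$\kappa_0\le\sqrt2\,\mu_1^{\theta/2}+2\quad\text{on }u_0,\qquad\kappa_0\le2\sqrt T\quad\text{on }X\setminus u_0 .$$
Thus Assumption E+ holds.

*The error.* Let $W$ be supported on at most $n$ points. If $W(u_0)<\frac14$, the term $i=1$ in (2) gives $\operatorname{err}(W)\ge\mu_1^{\theta/2}/4$. Otherwise, since the $G_u$ are disjoint, (2) and Lemmas 5.4 and A.1 give
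$$\operatorname{err}(W)\ge\Big(\sum_l\sum_{u\in\mathcal P_l}(\Gamma_uz_u)^{r'}\Big)^{1/r'}\ge\frac{n^{-1/r}}{16}\,\|(\gamma_l)_{l\ge N(n)}\|_{\ell^{r'}}\ge\frac{\varepsilon_nn^{-1/r}}{64}.\qquad∎$$

### 5.6 Proofs concerning the application

*Proof of Proposition 4.1.* Write $\|f\|_D^2:=\frac1n\sum_pf(x_p)^2$ and $m:=\#\{i:\mu_i>\lambda\}$, and use the corresponding sets $B_l$.

*Large eigenvalues.* Part 3 of Lemma 5.1 gives $\sum_{i\le m}e_i(x)^2\le n/(16\log n)$, and hence $m\le n$. By Theorem B.1, with probability at least $1-1/n$,
$$\|h\|_2\le\sqrt2\,\|h\|_D\qquad(h\in H_m).\tag{11}$$

*Small eigenvalues.* Let $\alpha>0$ and $t\ge\max\{3,\alpha\}$ satisfy $(e\alpha/t)^t\le n^{-3}$. Put
$$y_l:=(\mu_i^{\theta/2}e_i)_{i\in B_l},\qquad\tau_l^2:=2n\lambda^\theta q^{2l}/\alpha,\qquad v_l:=y_l/(|y_l|+\tau_l).$$
By (6), the matrix $\sum_pv_l(x_p)v_l(x_p)^\top$ has expectation at most $\alpha q^{2l}I$. By part 2 of Lemma 5.1, its dimension is at most $nq^{-4l}$. By Theorem B.1, its norm exceeds $t$ with probability at most
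$$nq^{-4l}(e\alpha q^{2l}/t)^t\le n^{-2}q^{2l}.$$
Take a union bound over $l$ and apply Lemma 5.2 with $w_p=1$ and $K=\kappa$. This is allowed for every fine index $s\le r$, because then $s'\ge r'$. With probability at least $1-C_\theta n^{-2}$, we obtain for all such $s$ and all $f\in H_\nu^{(\theta,s)}$
$$\|Q_mf\|_D\le\sqrt t\,\big(C_\theta\alpha^{-1/2}\lambda^{\theta/2}+\kappa n^{-1/\max\{2,s\}}\big)\|Q_mf\|_{\theta,s}.$$
The choice $(\alpha,t)=(\log n,e^2\log n)$ gives
$$\|Q_mf\|_D\le C_\theta\lambda^{\theta/2}\|Q_mf\|_{\theta,s}\qquad(1\le s\le\min\{2,r\}).\tag{12}$$
If $r>2$, we also use $(\alpha,t)=(n^{-\delta},3/\delta)$ with $\delta:=\frac12-\frac1r$. Since $\lambda^{\theta/2}n^{\delta/2}\le C\kappa n^{-1/r}$, this gives
$$\|Q_mf\|_D\le C\kappa n^{-1/r}\|Q_mf\|_{\theta,r}.\tag{13}$$

*The estimator.* By injectivity, $(\sqrt{\mu_i}e_i)$ is an orthonormal basis of $H$. Summing geometric series over the blocks yields
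$$\|Q_mh\|_{\theta,1}\le C_\theta\lambda^{(1-\theta)/2}\|h\|_H,\qquad\sqrt\lambda\,\|P_mf\|_H\le C_\theta\lambda^{\theta/2}\|f\|_{\theta,r}.\tag{14}$$
We also have $\|Q_mh\|_2\le\sqrt\lambda\|h\|_H$. Together with (11) and the case $s=1$ of (12), this shows that
$$\|h\|_2\le\sqrt2\,\|h\|_D+C_\theta\sqrt\lambda\,\|h\|_H\qquad(h\in H).\tag{15}$$

Put $\mathcal E:=\sqrt\lambda\|P_mf\|_H+\|Q_mf\|_D$. Comparing $f_{D,\lambda}$ with $P_mf$ in the minimisation gives $\sqrt\lambda\|f_{D,\lambda}\|_H\le\mathcal E$ and $\|f-f_{D,\lambda}\|_D\le\mathcal E$. Hence $h:=f_{D,\lambda}-P_mf$ satisfies $\|h\|_D\le2\mathcal E$ and $\sqrt\lambda\|h\|_H\le2\mathcal E$. By (14), (15) and part 1 of Lemma 5.1,
$$\|f-f_{D,\lambda}\|_2\le C_\theta\big(\lambda^{\theta/2}\|f\|_{\theta,r}+\|Q_mf\|_D\big).$$
The first assertion follows from (12) if $r\le2$, and from (13) if $r>2$. The second follows from Markov's inequality, because $\mathbb E\|Q_mf\|_D^2=\|Q_mf\|_2^2\le C_\theta\lambda^\theta\|f\|_{\theta,r}^2$. ∎

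## A Appendix: Slowly decaying tails

**Lemma A.1.** *Let $r'<\infty$ and let $(\varepsilon_n)\subset[0,1]$ be a null sequence. There is a positive non-increasing sequence $(\gamma_s)_{s\ge0}$ with $\|\gamma\|_{\ell^{r'}}=1$ and $\|(\gamma_s)_{s\ge N(n)}\|_{\ell^{r'}}\ge\varepsilon_n/4$ for all $n$.*

*Proof.* Choose integers $1\le N_1<N_2<\cdots$ such that $\varepsilon_n^{r'}\le2^{-t}$ whenever $N(n)\ge N_t$. Define
$$\gamma_s^{r'}:=\sum_{t\ge1}\frac{2^{-t}}{2N_t}\,\mathbf 1_{s<2N_t}.$$
These numbers are positive and non-increasing, and their sum is $1$. Given $n$, let $t$ be minimal with $N(n)<N_t$. Then $\varepsilon_n^{r'}\le2^{1-t}$, whereas $\sum_{s\ge N(n)}\gamma_s^{r'}\ge2^{-t-1}$. ∎

## B Appendix: Matrix Chernoff bounds

The following is a simplified form of [13, Theorem 1.1].

**Theorem B.1.** *Let $Y$ be a finite sum of independent random positive semidefinite $d\times d$ matrices, each of norm at most $R$. Let $\sigma_-$ and $\sigma_+$ be the smallest and largest eigenvalues of $\mathbb EY$. Then*
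$$\mathbb P\big(\lambda_{\min}(Y)\le\sigma_-/2\big)\le d\,e^{-\sigma_-/(8R)},\qquad\mathbb P\big(\lambda_{\max}(Y)\ge t\big)\le d\,(e\sigma_+/t)^{t/R}$$
*for all $t>0$ with $t\ge\sigma_+$.*

## References

[1] J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.

[2] M. Bitzer and I. Steinwart. Spectral representations of interpolation spaces of reproducing kernel Hilbert spaces. arXiv:2508.16492.

[3] C. Boutsidis, P. Drineas and M. Magdon-Ismail. Near-optimal column-based matrix reconstruction. *SIAM J. Comput.* 43, 2014.

[4] G. Byrenheid, S. Stasyuk and T. Ullrich. $L_p$-sampling recovery for non-compact subclasses of $L_\infty$. arXiv:2210.01704.

[5] A. Chkifa, M. Dolbeault, D. Krieg and M. Ullrich. Constructive discretization and approximation in reproducing kernel Hilbert spaces. arXiv:2602.18719.

[6] M. Dolbeault, D. Krieg and M. Ullrich. A sharp upper bound for sampling numbers in $L_2$. *Appl. Comput. Harmon. Anal.* 63, 2023. Numbering as in arXiv:2204.12621.

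[7] A. Hinrichs, E. Novak and J. Vybíral. Linear information versus function evaluations for $L_2$-approximation. *J. Approx. Theory* 153, 2008.

[8] D. Krieg and M. Ullrich. Function values are enough for $L_2$-approximation. *Found. Comput. Math.* 21, 2021.

[9] D. Krieg and M. Ullrich. Approximation of functions: optimal sampling and complexity. arXiv:2602.02066.

[10] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[11] I. Steinwart, D. Hush and C. Scovel. Optimal rates for regularized least squares regression. *Proceedings of COLT*, 2009.

[12] V. Temlyakov. On optimal recovery in $L_2$. *J. Complexity* 65, 2021.

[13] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
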